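\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bl}{\bm{\ell}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{A short proof of Langer's approximation theorem for sigmoid networks}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
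Langer proved that sigmoid networks of fixed depth, width of order $M^d$ and polynomially bounded weights approximate $p$-smooth functions of $d$ variables uniformly with an error of order $M^{-2p}$. Her proof and those of later related results first build a network that is accurate away from the boundaries of a grid, and then repair it. We give a short, self-contained proof in which no repair is needed. It rests on a partition of unity of mesh $M^{-2}$ that is the product of two partitions of unity with $O(M^d)$ members each. The argument also shows that three hidden layers and weights of order $M^{2p+d+4}$ suffice.

\section{Introduction}
A basic task in the theory of deep neural networks (DNNs) is to determine how large a network has to be in order to reach a given accuracy. One hidden layer is enough to approximate continuous functions on a cube (\cite{C89}), but a rate requires a smoothness assumption. We use the following one.

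\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A $q$ times differentiable function $f:\R^d\to\R$ is $(p,C)$-smooth if
\[
|\partial^{\bl}f(\x)-\partial^{\bl}f(\z)|\le C\|\x-\z\|^s
\]
for all $\x,\z\in\R^d$ and all multi-indices $\bl$ of order $q$.
\end{definition}

For such functions, sparse networks with $W$ nonzero weights reach the rate $W^{-p/d}$, up to logarithmic factors (\cite{BK19,SH20}). Kohler and Langer \cite{KL21} removed the sparsity constraint for the ReLU activation function. Langer \cite{L21} did so for the sigmoid at fixed depth: width of order $M^d$ yields the error $M^{-2p}$.

The proof in \cite{L21} locates the input in a coarse grid, then in a fine grid, and evaluates a Taylor polynomial. This fails near the boundaries of the cells, and much of the proof is devoted to that failure. One network detects the boundary region, an emulated ReLU switches off the output there, another network supplies a B-spline weight, and the whole construction is repeated on $2^d$ shifted grids. Later work keeps a repair step. The closest result is due to Liu, Wang, Wu and Zhang \cite{LWWZ26}. They obtain the same rate with six hidden layers for a wide class of smooth activation functions, and pass from local to uniform bounds by a weighted superposition. The exponent of $M$ in their weight bound is quadratic in $d$ and $p$, whereas it is linear in \cite{L21}. Yang and He \cite{YH25} glue approximations on $2^d$ overlapping domains, and the ReLU constructions in \cite{LSYZ21,N26} take medians of shifted copies.

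In this article we prove the theorem of \cite{L21}, including its bounds on depth, width and weights, without any repair step. The network is given by the single formula \eqref{net}, and one error estimate covers the whole cube.

Most ingredients are known. The two grids, with the Taylor coefficients stored in a weight matrix, are used in \cite{KL21,L21,LWWZ26}. Approximating polynomials by finite differences of the activation function is classical (\cite{M96,P99}). Partitions of unity built from sigmoids appear in \cite{CS13,GR21,DLM21}. In particular, De Ryck, Lanthaler and Mishra \cite{DLM21} combine them with local polynomials and one-layer products as we do, but they spend neurons on every fine cell and so need width of order $M^{2d}$. Short intervals at the coarse grid points occur in \cite{SYZ19}, as an exceptional set for an $L_1$ bound. What we add is Lemma~\ref{le3}: if such intervals are made cells of the coarse partition, then the product of the coarse and the fine partition of unity is localized everywhere.

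\medskip
The networks are those of \cite{L21}. Let $\sigma(t)=1/(1+e^{-t})$, applied to vectors componentwise. The class $\F(L,r,\alpha)$ consists of the functions
\[
\Lambda_L\circ\sigma\circ\Lambda_{L-1}\circ\dots\circ\sigma\circ\Lambda_0:\R^d\to\R,
\]
where the $\Lambda_i$ are affine maps whose coefficients, including the constant terms, are at most $\alpha$ in absolute value, and each of the $L$ hidden layers has at most $r$ neurons. We call all these coefficients weights. For $r\in\N$, asking for exactly $r$ neurons per layer gives the same class, since neurons with zero weights can be added.

\subsection{Notation}
We write $\x=(x^{(1)},\dots,x^{(d)})$ and $\mathbf{1}=(1,\dots,1)$, and $\|\x\|$ is the Euclidean norm. For $\bl\in\N_0^d$ the symbols $\x^{\bl}$, $\bl!$ and $\partial^{\bl}$ have their usual meaning, and $|\bl|$ is the order of $\bl$. We put $\|f\|_{\infty,D}=\sup_{\x\in D}|f(\x)|$ and $\|f\|_{C^q(D)}=\max_{|\bl|\le q}\|\partial^{\bl}f\|_{\infty,D}$. The constants $c_1,c_2,\ldots\ge1$ and those implied by $O(\cdot)$ depend only on $d$, $p$ and the depth $L$.

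\subsection{Outline}
Section~\ref{se2} states the result and derives Langer's formulation from it. Section~\ref{se3} provides two building blocks, and Section~\ref{se4} contains the construction.

\section{Main result}\label{se2}

\begin{theorem}\label{th1}
Let $a,C\ge1$, let $f:\R^d\to\R$ be $(p,C)$-smooth, and put
\[
B=(2a)^p\max\{C,\|f\|_{C^q([-a,a]^d)}\}.
\]
For all integers $L\ge3$ and $M\ge1$ there is a network $f_{net}\in\F(L,M^d,c_1BM^{2p+d+4})$ with
\[
\|f_{net}-f\|_{\infty,[-a,a]^d}\le\frac{c_1B}{M^{2p}}.
\]
\end{theorem}

This contains Theorem~1 of \cite{L21}, which we now state without its lower bounds on $M$. The factor $C$ in the error comes from the Taylor remainder. In \cite{L21} it is part of the unspecified constant.

\begin{corollary}[Langer's theorem]\label{co1}
Let $a,C\ge1$, let $f$ be $(p,C)$-smooth, and put $A=\max\{a,\|f\|_{C^q([-a,a]^d)}\}$. For $M\in\N$ let
\begin{align*}
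L&=8+\lceil\log_2(\max\{d,q+1\})\rceil,\\
r&=2^d\Big(\max\Big\{\Big(\tbinom{d+q}{d}+d\Big)M^d(2+2d)+d,\ 4(q+1)\tbinom{d+q}{d}\Big\}+M^d(2d+2)+12d\Big),\\
\alpha&=c_2A^{12}e^{6\cdot2^{2(d+1)+1}ad}M^{10p+2d+10}.
\end{align*}
Then some $f_{net}\in\F(L,r,\alpha)$ satisfies $\|f_{net}-f\|_{\infty,[-a,a]^d}\le c_3CA^{5q+3}M^{-2p}$.
\end{corollary}

\begin{proof}
If $M^{2p}<C$, take $f_{net}=0$. Otherwise take the network of Theorem~\ref{th1}, whose width is at most $M^d\le r$. We have $B\le2^pa^{q+1}CA\le2^pCA^{5q+3}$, which gives the error bound. Since $a^{q+1}\le(q+1)!\,e^a$ and $C\le M^{2p}$, the weights are at most $c_12^p(q+1)!\,Ae^aM^{4p+d+4}$. This is at most $\alpha$ for $c_2=c_12^p(q+1)!$.
\end{proof}

\begin{remark}
The networks in Theorem~\ref{th1} have $W_0=O(M^{2d})$ weights, zeros included, so the rate in terms of $W_0$ is $W_0^{-p/d}$. We make no attempt to optimize the constants.
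\end{remark}

\section{Approximating simple functions by DNNs}\label{se3}

\subsection{Approximation of polynomials}
The first lemma covers the identity, monomials and products at once. Only the outer weights grow with the accuracy, which keeps the weights small when networks are composed.

\begin{lemma}\label{le1}
Let $P$ be a polynomial on $\R^n$ and let $R\ge1$. There is $K=K(P,R)\in\N$ such that for every $\epsilon\in(0,1]$ some function
\[
\hat P(\x)=\sum_{i=1}^K\beta_i\,\sigma(\w_i\cdot\x+b_i)
\quad\text{with}\quad \|\w_i\|\le K,\quad |b_i|\le K,\quad |\beta_i|\le K/\epsilon
\]
satisfies $\|\hat P-P\|_{\infty,[-R,R]^n}\le\epsilon$.
\end{lemma}

\begin{proof}
The polynomials for which the claim holds form a vector space, which contains $1=2\sigma(0)$. By the polarization identity
\[
k!\,t_1\cdots t_k=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\Big(\sum_{i\in S}t_i\Big)^k
\]
it suffices to treat $P(\x)=t^k$, where $k\ge1$ and $t=\w\cdot\x$ for a fixed $\w$.

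As $\sigma$ is not a polynomial, there is $b$ with $\sigma^{(k)}(b)\ne0$. By solving a Vandermonde system, choose $\gamma_1,\dots,\gamma_{2k}$ such that $\sum_j\gamma_jj^l$ equals $k!/\sigma^{(k)}(b)$ for $l=k$ and vanishes for the other $l\in\{0,\dots,2k-1\}$. Taylor expansion of $\sigma$ at $b$ up to degree $2k-1$ gives
\[
\Big|\theta^{-k}\sum_{j=1}^{2k}\gamma_j\,\sigma(b+j\theta t)-t^k\Big|\le K'\theta^k
\qquad(\x\in[-R,R]^n,\ 0<\theta\le1),
\]
where $K'\ge1$ depends only on $P$ and $R$. Take $\theta^k=\epsilon/K'$.
\end{proof}

\subsection{Approximation of indicator functions}
From now on $m\ge5$ is an integer, and
\[
h=m^{-2},\qquad H(t)=\sigma(m^3t),\qquad H(-\infty)=0,\qquad H(\infty)=1.
\]
The function $H$ is increasing and satisfies
\begin{equation}\label{tail}
H(-h)=1-H(h)=\sigma(-m)\le e^{-m}\le h.
\end{equation}
For an interval $I$ with endpoints $-\infty\le t_-<t_+\le\infty$ put
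\[
\psi_I(t)=H(t-t_-)-H(t-t_+)\in[0,1].
\]

\begin{lemma}\label{le2}
a) If $\PP$ is a partition of $\R$ into finitely many such intervals, then $\sum_{I\in\PP}\psi_I=1$ on $\R$.\\
b) If $\psi_I(t)>e^{-m}$, then $\dist(t,I)<h$.
\end{lemma}

\begin{proof}
The sum in a) telescopes. We have $\psi_I(t)\le H(-h)$ for $t\le t_--h$ and $\psi_I(t)\le1-H(h)$ for $t\ge t_++h$, so b) follows from \eqref{tail}.
\end{proof}

\section{Proof of the main result}\label{se4}

\subsection{Idea of the proof of Theorem 1}
After rescaling we work on $[0,1]^d$, with $m$ proportional to $M$. We average Taylor polynomials $T_{\bI,\bJ}$ over a partition of unity of mesh $O(h)$ whose members are products $U_{\bI}V_{\bJ}$, where each index takes $O(m^d)$ values. Written as
\[
\sum_{\bJ}V_{\bJ}\sum_{\bI}U_{\bI}T_{\bI,\bJ},
\]
the average needs only $O(m^d)$ multiplications, because all inner sums are linear combinations of the same functions $U_{\bI}(\x)\x^{\bl}$.

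For $d=1$ one would like $U_{\bI}$ to read the first digit of $t$ in base $m$, and $V_{\bJ}$ to read the second digit from the sawtooth $t-\lfloor mt\rfloor/m$. Any continuous version of the sawtooth is wrong near the jumps. We therefore give each jump a coarse cell of its own, of length $4h$. Such a cell already determines $t$ accurately enough, so we assign to it the same Taylor polynomial for every $\bJ$. Since the $V_{\bJ}$ sum to one, the value of the sawtooth is then irrelevant.

There are three key steps:
\begin{enumerate}
\item Construct the partition of unity in one variable.
\item Bound the error of the averaged Taylor polynomials.
\item Replace the monomials and products by the networks of Lemma~\ref{le1}.
\end{enumerate}

\subsection{Key step 1: A product of two partitions of unity}
Let $\PP_1$ be the partition of $\R$ obtained by cutting at the points $k/m\pm2h$, $k=1,\dots,m-1$. As $4h<1/m$, it consists of $m-1$ \emph{short} intervals of length $4h$ with midpoints $k/m$, and of $m$ further intervals $I_0,\dots,I_{m-1}$. Let $\PP_2=\{J_0,\dots,J_{m-1}\}$ be obtained by cutting $\R$ at $h,2h,\dots,(m-1)h$. Both lists are numbered from left to right.

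Let $f_{id}$ be the network of Lemma~\ref{le1} for $P(t)=t$, $R=1$ and accuracy $h$, and define the sawtooth
\[
y(t)=f_{id}(t)-\frac1m\sum_{l=1}^{m-1}H\Big(t-\frac lm\Big).
\]

\begin{lemma}\label{le3}
For all $I\in\PP_1$ and $J\in\PP_2$ there is a point $z_{I,J}\in[0,1]$ such that for $t\in[0,1]$
\[
\psi_I(t)\,\psi_J(y(t))>e^{-m}\quad\Longrightarrow\quad|t-z_{I,J}|\le4h.
\]
\end{lemma}

\begin{proof}
If the product exceeds $e^{-m}$, then so do both factors. Hence $\dist(t,I)<h$ and $\dist(y(t),J)<h$ by Lemma~\ref{le2}~b). If $I$ is short, its midpoint serves as $z_{I,J}$ for every $J$.

For $I=I_k$ and $J=J_j$ take $z_{I,J}=k/m+jh$. From $\dist(t,I_k)<h$ we get $t-l/m>h$ for $1\le l\le k$ and $t-l/m<-h$ for $k<l\le m-1$. Together with $t\in[0,1]$ and \eqref{tail}, this shows that $\tau=t-k/m$ satisfies
\[
0\le\tau\le1/m=mh\qquad\text{and}\qquad|y(t)-\tau|\le h+e^{-m}\le2h.
\]
Therefore $\dist(\tau,[jh,(j+1)h])=\dist(\tau,J_j)\le3h$, and so $|t-z_{I,J}|=|\tau-jh|\le4h$.
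\end{proof}

\subsection{Key step 2: Averaging Taylor polynomials}
In this step and the next, $g$ is a $(p,1)$-smooth function with $\|g\|_{C^q([0,1]^d)}\le1$, and $\x\in[0,1]^d$. For $\bI\in\PP_1^d$ and $\bJ\in\PP_2^d$ define three vectors in $[0,1]^d$ by
\[
\bu_{\bI}(\x)=\big(\psi_{I^{(\nu)}}(x^{(\nu)})\big)_{\nu=1}^d,\quad
\bv_{\bJ}(\x)=\big(\psi_{J^{(\nu)}}(y(x^{(\nu)}))\big)_{\nu=1}^d,\quad
\z_{\bI,\bJ}=\big(z_{I^{(\nu)},J^{(\nu)}}\big)_{\nu=1}^d.
\]
Let $U_{\bI}$ be the product of the components of $\bu_{\bI}$, and $V_{\bJ}$ that of the components of $\bv_{\bJ}$. There are at most $(2m)^d$ indices $\bI$ and exactly $m^d$ indices $\bJ$. Lemma~\ref{le2}~a) gives
\begin{equation}\label{one}
\sum_{\bI}U_{\bI}=\sum_{\bJ}V_{\bJ}=1.
\end{equation}

We expand the Taylor polynomial of $g$ at $\z=\z_{\bI,\bJ}$ in monomials:
\[
T_{\bI,\bJ}(\x)=\sum_{|\bl|\le q}\frac{\partial^{\bl}g(\z)}{\bl!}(\x-\z)^{\bl}=\sum_{|\bl|\le q}b_{\bI,\bJ,\bl}\,\x^{\bl}.
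\]
Then
\begin{equation}\label{taylor}
\sum_{|\bl|\le q}|b_{\bI,\bJ,\bl}|\le\sum_{|\bl|\le q}\frac{2^{|\bl|}}{\bl!}\le e^{2d}
\qquad\text{and}\qquad
|g(\x)-T_{\bI,\bJ}(\x)|\le e^d\|\x-\z\|^p.
\end{equation}
The first bound follows from the binomial theorem. The second holds because, by Taylor's formula with Lagrange remainder, the difference equals $\sum_{|\bl|=q}(\partial^{\bl}g(\bm{\xi})-\partial^{\bl}g(\z))(\x-\z)^{\bl}/\bl!$ for some $\bm{\xi}$ on the segment from $\z$ to $\x$.

\begin{lemma}\label{le4}
Let $S_{\bJ}=\sum_{\bI}U_{\bI}T_{\bI,\bJ}$ and $G=\sum_{\bJ}V_{\bJ}S_{\bJ}$. Then $\|G-g\|_{\infty,[0,1]^d}\le c_4m^{-2p}$.
\end{lemma}

\begin{proof}
If $U_{\bI}(\x)V_{\bJ}(\x)>e^{-m}$, then Lemma~\ref{le3} applies in every coordinate, since all factors lie in $[0,1]$. Thus $\|\x-\z_{\bI,\bJ}\|\le4h\sqrt d$. For the other pairs, of which there are at most $(2m^2)^d$, we use $\|\x-\z_{\bI,\bJ}\|\le\sqrt d$. By \eqref{one} and \eqref{taylor},
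\begin{align*}
|G(\x)-g(\x)|&\le\sum_{\bI,\bJ}U_{\bI}(\x)V_{\bJ}(\x)\,|T_{\bI,\bJ}(\x)-g(\x)|\\
&\le e^dd^{p/2}\big((4h)^p+(2m^2)^de^{-m}\big)\le c_4m^{-2p}.\qedhere
\end{align*}
\end{proof}

\subsection{Key step 3: A network for the average}

\begin{lemma}\label{le5}
For $L\ge3$ there is $g_{net}\in\F(L,c_5m^d,c_5m^{2p+d+4})$ with $\|g_{net}-g\|_{\infty,[0,1]^d}\le c_5m^{-2p}$.
\end{lemma}

\begin{proof}
Put $\epsilon=m^{-2p-d}$ and $R=2^{d+2}e^{2d}$. With these parameters Lemma~\ref{le1} provides networks $f_{\bl}$ for the monomials $\x^{\bl}$, $|\bl|\le q$, and a network $f_{mult}$ for the product of $d+1$ variables. Define
\begin{equation}\label{net}
\hat G=\sum_{\bJ}f_{mult}(\bv_{\bJ},\hat S_{\bJ}),
\qquad\text{where}\qquad
\hat S_{\bJ}=\sum_{\bI}\sum_{|\bl|\le q}b_{\bI,\bJ,\bl}\,f_{mult}(\bu_{\bI},f_{\bl}).
\end{equation}

\noindent\textit{Step 1: Network architecture.}
The table lists the neurons of $\hat G$, where $1\le\nu\le d$ and $1\le k\le m-1$. Each layer uses only affine functions of the preceding one.
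\begin{center}
\small
\begin{tabular}{clcl}
\toprule
Layer & Neurons & Number & Affine functions of the layer\\
\midrule
1 & $H(x^{(\nu)}-k/m)$, $H(x^{(\nu)}-k/m\pm2h)$, & $O(m)$ & $\bu_{\bI}$, $y(x^{(\nu)})$, $f_{\bl}$\\
  & those of $f_{id}(x^{(\nu)})$ and $f_{\bl}(\x)$ & & \\[3pt]
2 & $H(y(x^{(\nu)})-kh)$, & $O(m^d)$ & $\bv_{\bJ}$, $\hat S_{\bJ}$\\
  & those of $f_{mult}(\bu_{\bI},f_{\bl})$ for all $\bI,\bl$ & & \\[3pt]
3 & those of $f_{mult}(\bv_{\bJ},\hat S_{\bJ})$ for all $\bJ$ & $O(m^d)$ & $\hat G$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{le1} and \eqref{taylor}, the coefficients of the affine functions in the last column are $O(1)$ for $\bu_{\bI}$ and $\bv_{\bJ}$, $O(m^2)$ for $y$, and $O(1/\epsilon)$ for $f_{\bl}$, $\hat S_{\bJ}$ and $\hat G$. The networks from Lemma~\ref{le1} multiply their arguments by numbers of size $O(1)$. The function $H$ multiplies its argument by $m^3$ and is applied only to shifts of $x^{(\nu)}$ and $y(x^{(\nu)})$. Hence all weights are $O(m^5+1/\epsilon)=O(m^{2p+d+4})$.

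\medskip
\noindent\textit{Step 2: Approximation error.}
On $[0,1]^d$ we have $|f_{\bl}|\le2\le R$, and therefore $|f_{mult}(\bu_{\bI},f_{\bl})-U_{\bI}\x^{\bl}|\le2\epsilon$. By \eqref{one} and \eqref{taylor},
\[
|\hat S_{\bJ}-S_{\bJ}|\le(2m)^de^{2d}\cdot2\epsilon=\frac R2m^{-2p}
\qquad\text{and}\qquad
|S_{\bJ}|\le e^{2d}\le\frac R2.
\]
In particular $|\hat S_{\bJ}|\le R$, so the outer products in \eqref{net} also have error at most $\epsilon$. Thus
\[
|\hat G-G|\le\sum_{\bJ}\big(\epsilon+V_{\bJ}|\hat S_{\bJ}-S_{\bJ}|\big)\le m^d\epsilon+\frac R2m^{-2p}\le Rm^{-2p}.
\]
Together with Lemma~\ref{le4} this proves the claim for $L=3$.

\medskip
\noindent\textit{Step 3: Larger depth.}
On the cube we have $|\hat G|\le R':=1+c_4+R$. Take the network of Lemma~\ref{le1} for the identity on $[-R'-L,R'+L]$ with accuracy $\epsilon$, and apply it $L-3$ times to $\hat G$. Each application changes the value by at most $\epsilon$ and adds a layer with $O(1)$ neurons, whose incoming and outgoing weights are $O(1/\epsilon)$.
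\end{proof}

It remains to rescale.

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $m=\lfloor M/c_5\rfloor$. If $m<5$, then $M<5c_5$, and $f_{net}=0$ has error at most $B\le(5c_5)^{2p}BM^{-2p}$.

Let $m\ge5$. By the choice of $B$, the function $g(\x)=f(2a\x-a\mathbf{1})/B$ is $(p,1)$-smooth with $\|g\|_{C^q([0,1]^d)}\le1$. Take $g_{net}$ from Lemma~\ref{le5} and put
\[
f_{net}(\x)=B\,g_{net}\Big(\frac{\x+a\mathbf{1}}{2a}\Big).
\]
This network has $L$ hidden layers with at most $c_5m^d\le M^d$ neurons each. The two affine changes increase the bound on the weights by a factor of at most $(d+1)B$, so the weights are at most $(d+1)c_5BM^{2p+d+4}$. Finally $m\ge M/(2c_5)$, and hence
\[
\|f_{net}-f\|_{\infty,[-a,a]^d}\le c_5Bm^{-2p}\le c_5(2c_5)^{2p}BM^{-2p}.\qedhere
\]
\end{proof}

\end{document}
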